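\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cg}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{A direct proof of smoothness for parameterizations with log-linear interactions defined in two marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A theorem of Colombi and Forcina allows log-linear interactions already determined in one marginal to be defined again in a larger one, at the cost of omitting others, provided that a partial covariance matrix is non singular. Their proof goes through the convergence of a reconstruction algorithm. We give a direct proof which uses one elimination in a linear system, the logarithmic mean of two tables and the inverse function theorem. The same argument settles the case they left undecided: wherever the matrix is singular, the parameterization is not even locally one to one. We also shorten the proof that the matrix is non singular for valid replacements under complete independence, and show by an example that this assumption cannot be dropped.
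\end{abstract}
\end{frontmatter}

\section{Introduction}

A conditional independence model for a contingency table is usually shown to be smooth by embedding its constraints in one of the marginal log-linear parameterizations of \citet{BR}. This method is not available when an interaction must be constrained in two marginals. For that situation \citet{CF}, CF from now on, proposed to keep both copies of the interaction and to omit an equal number of higher order parameters.

Their main result (CF, Theorem 1) describes the mapping from the resulting parameters, assumed to be compatible, to the probabilities in terms of a square matrix $Q$. If $Q$ has full rank, the mapping is one to one and smooth. If $Q=0$, it is not one to one. In the remaining case they state that their algorithm does not converge, and they leave smoothness undecided. The proof alternates two mixed parameterizations \citep{BN}, differentiates them by results of \citet{F12}, bounds the spectral radius of the product, and then appeals to a fixed point theorem and to an argument of \citet{BCF}. The global step is delicate because, for general maps, a jacobian with spectral radius below one everywhere does not guarantee global convergence \citep{CGM}. The work of CF is discussed by \citet{Ev}, who applies fixed point methods to other parameterizations, and is used by \citet{F22}; we know of no second proof of the theorem.

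Here we prove the theorem without an algorithm. Each parameter is linear either in the probabilities or in their logarithms. The difference between two tables is, cell by cell, the difference of their logarithms times a positive weight. Thus two tables share their parameters precisely when they satisfy the linearized equations at a third table, and these equations reduce to $Qc=0$.

The comparison of $p-q$ with $\log p-\log q$ is not new. It is a standard route to the uniqueness theorem of \citet{Bi}. In the theory of reaction networks, the equivalence between injectivity of a family of maps and non singularity of their jacobians is due to \citet{CrF}; the versions closest to ours are those of \citet[Theorem 3.6]{MR} and \citet[Theorem 1.4]{M16}. Our pair of tables with equal parameters is a normalized form of the construction in Lemma 2.3 of the latter paper, which traces it to earlier work. What we add is the observation that this device applies to the problem of CF and replaces the whole convergence analysis. None of these results, and no lemma of CF, is assumed below.

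Section 2 fixes the notation and identifies the kernel of $Q$. Section 3 proves the theorem and then deduces the statements about the algorithm. Section 4 concerns the rank of $Q$, first under complete independence and then in general.

\section{Notations and preliminary results}

\subsection{Log-linear and mean parameters}
Let $X_j$, $j\in M$, take values in $\{0,\dots,r_j\}$, let $n$ be the number of cells, and let $\Delta$ be the set of strictly positive distributions on them. We identify vectors in $\mathbb R^n$ with functions of the cell and apply scalar functions entrywise. We write $D_w=\mathrm{diag}(w)$, and $\cg S(\cdot)$ for a column space.

For each non-empty $a\subseteq M$, let the columns of $G_a$ be the indicators of the events $X_a=x_a$, where $x_a$ has no zero entry. Put $G_\emptyset=\one$ and let $G$ collect all the $G_a$ with $a\ne\emptyset$. The columns of $(\one,G)$ form a basis of $\mathbb R^n$, being the tensor product of the corresponding bases for single variables. The reference category interactions $\eta$ and the mean parameters $\mu$ of $\pi\in\Delta$ are defined by
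\[
\log\pi=\eta_0\one+G\eta,\qquad \mu=G'\pi .
\]
Thus $\eta=C\log\pi$, where $C\one=0$ and $CG=\Id$. Calligraphic subscripts select columns of $G$ and the matching rows of $C$, $\eta$ and $\mu$.

Let $\Omega=D_\pi-\pi\pi'$. The covariance matrix $F=G'\Omega G$ is positive definite, because no non trivial combination of the columns of $G$ is constant.

\subsection{Redefined interactions}
Let $\cg R,\cg I,\cg H$ be disjoint collections of columns of $G$, with $\cg I$ and $\cg H$ of equal size. In the application, $\cg V=\cg R\cup\cg I$ holds the interactions determined in previous marginals, $\cg I$ those to be defined again, and $\cg H$ those omitted in exchange. Let $\cg L$ be the complement of $\cg V$, and let $\cg U=(\cg L\cup\cg I)\setminus\cg H$, which is the complement of $\cg R\cup\cg H$. The objects studied by CF are
\[
\xi(\pi)=(\eta_{\cg U},\mu_{\cg V})=(C_{\cg U}\log\pi,\;G_{\cg V}'\pi),
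\qquad
Q(\pi)=F_{\cg I\cg H}-F_{\cg I\cg R}F_{\cg R\cg R}^{-1}F_{\cg R\cg H}.
\]
The vector $\xi$ has $n-1$ components, and a value of it is called \emph{compatible} if it lies in $\xi(\Delta)$.

\begin{example}\label{ex:one}
Let $X_1,X_2$ be binary. Once $1\ci2\mid3$ and $1\ci2\mid4$ have been imposed, $\cg V$ consists of the non-empty subsets of $123$ and of $124$. To constrain the interaction $12$ in $M=1234$ as well, we may take $\cg I=\{12\}$ and let $\cg H$ be the single column indicating the cell $(1,1,1,1)$.
\end{example}

Note that $\ker C_{\cg U}=\cg S(\one,G_{\cg R},G_{\cg H})$. For a strictly positive vector $w$, define
\[
Z(w)=\{u\in\mathbb R^n:\ C_{\cg U}u=0,\quad \one'D_wu=0,\quad G_{\cg V}'D_wu=0\}.
\]
This space does not change when $w$ is multiplied by a positive constant.

\begin{lemma}\label{le:ker}
For $\pi\in\Delta$, the map $a\one+G_{\cg R}b+G_{\cg H}c\mapsto c$ is an isomorphism from $Z(\pi)$ onto $\ker Q(\pi)$.
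\end{lemma}
\begin{proof}
Eliminate $a$ and $b$; the computation is in the Appendix.
\end{proof}

\section{Reconstruction of the probabilities}

\subsection{Uniqueness and smoothness}
The matrix $Q$ depends on $\pi$, and the statement in CF does not say where it is evaluated. We therefore treat both full rank at one point and full rank everywhere. Example \ref{ex:two} will show that the first does not give global uniqueness.

\begin{theorem}\label{th:main}
\begin{itemize}
\item[(a)] If $Q(\pi)$ has full rank, $\xi$ is a diffeomorphism from a neighbourhood of $\pi$ in $\Delta$ onto an open subset of $\mathbb R^{n-1}$.
\item[(b)] If $Q$ has full rank throughout $\Delta$, the compatible vectors form an open set, each of them comes from exactly one $\pi$, and the mapping from $\xi$ to $\pi$ is a diffeomorphism.
\item[(c)] If $Q(\pi)$ is singular, whether null or not, every neighbourhood of $\pi$ contains two distinct distributions with the same value of $\xi$.
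\end{itemize}
\end{theorem}

\begin{proof}
(a) Write a tangent vector to $\Delta$ at $\pi$ as $D_\pi u$, with $\one'D_\pi u=0$. The differential of $\xi$ sends it to $(C_{\cg U}u,\,G_{\cg V}'D_\pi u)$, which vanishes exactly when $u\in Z(\pi)$. By Lemma \ref{le:ker} this forces $u=0$. Since $\Delta$ has dimension $n-1$, the inverse function theorem applies.

(b) Suppose that $\xi(p)=\xi(q)$ and put $u=\log p-\log q$, so that $C_{\cg U}u=0$. Because the logarithm is increasing,
\[
p-q=D_w u
\]
for a strictly positive $w$: take the logarithmic mean $w=(p-q)/u$, with $w=p$ in the cells where $u=0$. As $\one'(p-q)=0$ and $G_{\cg V}'(p-q)=0$, we have $u\in Z(w)$. Lemma \ref{le:ker}, applied at $w/\one'w\in\Delta$, gives $u=0$. Hence $\xi$ is injective, and the rest follows from (a).

(c) By Lemma \ref{le:ker} there is a non-zero $u\in Z(\pi)$. The function $\varphi(y)=y/(1-e^{-y})$, with $\varphi(0)=1$, is positive and continuous, and satisfies
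\[
\varphi(y)-\varphi(-y)=y,\qquad \varphi(y)/\varphi(-y)=e^y .
\]
For $\varepsilon>0$, the vectors $D_\pi\varphi(\varepsilon u)$ and $D_\pi\varphi(-\varepsilon u)$ have the same total $\kappa$, because $\one'D_\pi u=0$. Dividing them by $\kappa$, we obtain $p,q\in\Delta$ with
\[
\log p-\log q=\varepsilon u,\qquad p-q=(\varepsilon/\kappa)D_\pi u .
\]
Thus $p\ne q$ and $\xi(p)=\xi(q)$. Both distributions tend to $\pi$ as $\varepsilon\to0$.
\end{proof}

\begin{remark}
Parts (b) and (c) show that $\xi$ is one to one on $\Delta$ if and only if $Q$ has full rank everywhere. If $Q$ vanishes on a whole neighbourhood of $\pi$, the computation in (a) shows that the differential has constant corank $|\cg H|$ there. By the constant rank theorem, the nearby distributions sharing the value $\xi(\pi)$ then form a manifold of dimension $|\cg H|$.
\end{remark}

\subsection{Consequences for the LM algorithm}
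It remains to account for the clauses of CF's theorem which mention their algorithm. Fix a compatible vector $\xi^*=(\eta^*_{\cg U},\mu^*_{\cg V})$. One cycle updates a guess for $\eta_{\cg H}$ as follows.
\begin{description}
\item[M-step.] Find the distribution with parameters $(\mu^*_{\cg V},\eta^*_{\cg L\setminus\cg H},\eta_{\cg H})$ and record its $\mu_{\cg H}$.
\item[L-step.] Find the distribution with parameters $(\mu^*_{\cg R},\mu_{\cg H},\eta^*_{\cg U})$ and record its $\eta_{\cg H}$.
\end{description}
Each step inverts an ordinary mixed parameterization. This is the case of Theorem \ref{th:main}(b) in which nothing is redefined or omitted, so that the rank condition is void. Consequently, if $\xi(\pi)=\xi^*$, the cycle is well defined and smooth near $\eta_{\cg H}(\pi)$ and fixes that point. Distinct solutions $\pi$ give distinct fixed points, since the M-step recovers $\pi$.

\begin{lemma}\label{le:jac}
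The jacobian $J$ of the cycle at $\eta_{\cg H}(\pi)$ has all its eigenvalues in $(0,1]$, and $Jc=c$ if and only if $Q(\pi)c=0$.
\end{lemma}
\begin{proof}
This is essentially Lemmas 3 and 4 of CF; a direct derivation is given in the Appendix.
\end{proof}

\begin{corollary}\label{co:lm}
Let $\xi(\pi)=\xi^*$. Then $J=\Id$ if and only if $Q(\pi)=0$. If $Q(\pi)$ has full rank, the algorithm converges to $\eta_{\cg H}(\pi)$ from all sufficiently close starting values. If $Q(\pi)$ is singular, the cycle is not a contraction near $\eta_{\cg H}(\pi)$ in any norm, and there are compatible vectors arbitrarily close to $\xi^*$ for which it has two distinct fixed points.
\end{corollary}
\begin{proof}
A smooth map is a contraction near a fixed point, in some norm, exactly when its jacobian there has spectral radius below one. So all the claims but the last follow from Lemma \ref{le:jac}. The last follows from Theorem \ref{th:main}(c).
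\end{proof}

The non convergence asserted by CF in the singular case has to be understood in this sense. It cannot mean divergence from every starting value, because the algorithm started at a solution stays there.

\section{The rank of the partial covariance matrix}

\subsection{The case of complete independence}
Lemma \ref{le:ker} also shortens the proof of the companion result, Theorem 2 of CF. We keep their two ideas, inclusion--exclusion and an ordering of the interactions, but need neither a projection formula for $Q$ nor its factorization.

Now let $\cg R$ and $\cg I\neq\emptyset$ consist of whole blocks $G_a$, identified with the sets $a$. Assume that $\cg V$ contains the non-empty subsets of its elements, as it does when it comes from previous marginals, and let $\cg K$ be the family of its maximal sets.

\begin{definition}\label{de:valid}
The collection $\cg H$ is a valid replacement for $\cg I$ if the following hold.
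\begin{itemize}
\item[(i)] It consists, for each $t\in\cg I$, of the columns of $G_{t\cup h}$ with $x_h=j_h$. Here $h$ and $j_h$ depend on $t$, $h\cap t=\emptyset$, $j_h$ has no zero entry, and the sets $t\cup h$ are distinct and outside $\cg V$.
\item[(ii)] Write $s(t,\cg G)=(t\cup h)\cap\bigcap_{m\in\cg G}m$ for non-empty $\cg G\subseteq\cg K$. Then, for each $t\in\cg I$,
\[
k_t=\sum_{\cg G:\ s(t,\cg G)=t}(-1)^{|\cg G|}\ne0 .
\]
\item[(iii)] There is a total order on $\cg I$ such that $s(t,\cg G)\preceq t$ whenever $s(t,\cg G)\in\cg I$.
\end{itemize}
\end{definition}

The families summed over in (ii) are exactly the members of $\cg K(t,h)$ in Definition 3 of CF, and their condition (iii) implies ours. Every replacement valid in their sense is therefore covered.

\begin{theorem}\label{th:ind}
For a valid replacement, $Q(\pi)$ has full rank at every product distribution $\pi\in\Delta$.
\end{theorem}

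\begin{proof}
Let $u\in Z(\pi)$ and write $u=y+\sum_{t\in\cg I}u_t$, where $y\in\cg S(\one,G_{\cg R})$, $u_t=f_t\,1\{X_h=j_h\}$ and $f_t\in\cg S(G_t)$. By Lemma \ref{le:ker}, it suffices to show that every $f_t$ is zero.

Let $E_a$ denote conditional expectation given $X_a$. Under independence it integrates out the other variables, so $E_aE_b=E_{a\cap b}$ and $E_a$ maps $\cg S(G_v)$ into $\cg S(G_{a\cap v})$. For $m\in\cg K$, every function of $X_m$ lies in $\cg S(\one,G_{\cg V})$, and therefore $E_mu=0$. Hence $\prod_{m\in\cg K}(\Id-E_m)$ fixes $u$. It annihilates $y$, because its factors commute and each column of $(\one,G_{\cg R})$ is fixed by some $E_m$. Expanding the product on $\sum_t u_t$ gives
\[
y=\sum_{t\in\cg I}\ \sum_{\emptyset\ne\cg G\subseteq\cg K}(-1)^{|\cg G|}E_{\cap\cg G}\,u_t ,
\]
where the term indexed by $(t,\cg G)$ lies in $\cg S(G_{s(t,\cg G)})$.

Suppose that some $f_t\neq0$, take the last such $t$, and compare the components in $\cg S(G_t)$. On the left the component is zero, since $t\notin\cg R$. On the right, by (iii), earlier elements of $\cg I$ contribute nothing. What remains is $k_t\,P(X_h=j_h)\,f_t$, which is non-zero by (ii), a contradiction.
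\end{proof}

\subsection{The general case}
The conclusion of Theorem \ref{th:ind} does not extend to the whole of $\Delta$.

\begin{example}\label{ex:two}
In Example \ref{ex:one}, let $X_3$ and $X_4$ have three categories. The replacement is valid, also in the sense of CF: for $t=12$ and $h=34$, the sets $s(t,\cg G)$ are $123,124\in\cg R$ and $12$, with $k_t=1$. Consider the tables, indexed by $(x_3,x_4)$,
\[
N_0=\begin{pmatrix}1&1&6\\1&12&6\\6&6&4\end{pmatrix},\qquad
N_1=\begin{pmatrix}1&4&3\\4&3&12\\3&12&1\end{pmatrix}.
\]
Let $q=N_0/172$ in each of the four layers $(x_1,x_2)$, and obtain $p$ by using $N_1/172$ in the layer $(1,1)$. Both tables have row and column totals $(8,19,16)$, so $p$ and $q$ have the same $\mu_{\cg V}$. With $a=(a_0,a_1,a_2)=(0,2,-1)$,
\[
\log_2(p/q)=x_1x_2\,\bigl(a_{x_3}+a_{x_4}-6\cdot1\{x_3=x_4=1\}\bigr)\in\cg S(G_{123},G_{124},G_{\cg H}).
\]
Hence $\xi(p)=\xi(q)$. By the proof of Theorem \ref{th:main}(b), $Q$ is singular at the normalized logarithmic mean of $p$ and $q$.

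Yet $Q(q)$ has full rank. Let $u\in Z(q)$. Its restriction to a layer other than $(1,1)$, extended by zero, lies in $\cg S(\one,G_{\cg V})$. This restriction is therefore orthogonal to $u$ under $q$, and so it vanishes. Since $u$ has no component in $\cg S(G_{12})$, also $u(1,1,0,0)=0$. In the layer $(1,1)$ we thus have $u=\alpha_{x_3}+\beta_{x_4}+c\,1\{x_3=x_4=1\}$ with $\alpha_0=\beta_0=0$, and the entrywise product of $N_0$ and $u$ has zero margins. Rows $0$ and $2$ give $\beta_1=-6\beta_2$ and $\alpha_2=2\beta_2$. Columns $0$ and $2$ give $\alpha_1=-6\alpha_2$ and $\beta_2=2\alpha_2$. So $\alpha=\beta=0$, and row $1$ gives $c=0$.
\end{example}

Thus full rank at a solution does not make that solution unique. CF conjectured that the models obtained from valid replacements are smooth everywhere. The example shows that the underlying parameterization need not be; it does not by itself decide the smoothness of a constrained submodel.

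\section*{Appendix}
\subsection*{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{le:ker}]
A vector with $C_{\cg U}u=0$ has a unique expression $u=a\one+y$ with $y=G_{\cg R}b+G_{\cg H}c$. The equation $\one'D_\pi u=0$ says that $a=-\pi'y$, and then $D_\pi u=\Omega y$. The equation $G_{\cg R}'\Omega y=0$ says that $b=-F_{\cg R\cg R}^{-1}F_{\cg R\cg H}c$. The remaining equation $G_{\cg I}'\Omega y=0$ then reads $Qc=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:jac}]
Differentiating the definitions of $\eta$ and $\mu$ gives $d\pi=\Omega G\,d\eta$ and $d\mu=F\,d\eta$. Both steps are evaluated at $\pi$, and in both $d\mu_{\cg R}=0$ and $d\eta_{\cg L\setminus\cg H}=0$. Eliminating $d\eta_{\cg R}$ leaves
\[
\begin{pmatrix}d\mu_{\cg I}\\ d\mu_{\cg H}\end{pmatrix}
=\begin{pmatrix}W&Q\\ Q'&A\end{pmatrix}
\begin{pmatrix}d\eta_{\cg I}\\ d\eta_{\cg H}\end{pmatrix}.
\]
This matrix is a Schur complement in a principal submatrix of $F$. It is therefore positive definite, and so are $W$, $A$ and $B=A-Q'W^{-1}Q$.

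In the M-step $d\mu_{\cg I}=0$, so $d\mu_{\cg H}=B\,d\eta_{\cg H}$. In the L-step $d\eta_{\cg I}=0$, so $d\mu_{\cg H}=A\,d\eta_{\cg H}$. Hence
\[
J=A^{-1}B=\Id-A^{-1}Q'W^{-1}Q .
\]
This matrix is similar to $A^{-1/2}BA^{-1/2}$, whose eigenvalues lie in $(0,1]$ because $B$ is positive definite and $A-B$ is positive semi-definite. Finally, $Jc=c$ means $Q'W^{-1}Qc=0$, which is equivalent to $Qc=0$.
\end{proof}

\end{document}
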